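# Sharp minimax risk for additive functionals of sparse signals under adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector in $\mathbb R^n$ with at most $s$ non-zero components of arbitrary size is observed coordinatewise in Gaussian noise, with total energy $n$ allocated adaptively. We show that the minimax squared error for the sum of its components is $(1+o(1))\sqrt{2/(\pi e)}\,s\log s$ when $s\to\infty$ and $s\log s=o(n)$. Under uniform sampling the order is known to be $s^2\log(1+n/s^2)$. If also $s\log^2n=o(n)$, we find the sharp constant for every additive functional whose summand is Lipschitz and has one-sided derivatives at zero. We further find the sharp loss of estimating the signal itself with bias $\delta$ per non-zero component, for $s\log n=o(n)$ and $n^{-1/2}\log^3n\le\delta\to0$.

## 1. Introduction

Adaptive sampling greatly improves the estimation of a sparse signal whose non-zero components are strong enough to be located. Less is known about what it can do when they may be arbitrarily weak. In this paper we show that a gain of polynomial order remains available for such signals if the target is the total intensity or another additive functional.

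The non-adaptive benchmark is the model

$$y_i=\mu_i+\varepsilon_i,\quad i=1,\dots,n, \tag{1}$$

with independent standard normal noise and at most $s$ non-zero $\mu_i$. Haupt, Castro and Nowak [12] allowed the same total precision to be spent sequentially and introduced *Distilled Sensing*. Limits for detection and support recovery in their model are given in [5], and Bayesian two-stage estimation is studied in [19].

Ordin [16] obtained the squared error $O(n^{1-2\beta})$ for non-negative signals with $s=n^{1-\beta}$, $\beta<1/3$, whose non-zero components exceed a suitable multiple of $\sqrt{\log n}$. He left the case of components not bounded from below for further research. For the loss $\|\hat\mu-\mu\|^2$ little can be gained in that case: even adaptive linear measurements only remove a logarithm [1, 3].

We turn instead to quantities such as $\sum_i\mu_i$ and $\sum_i|\mu_i|$, for example the total flux of the sources in a survey. In model (1) the biases of the undetected components add up. The minimax loss is of order $s^2\log(1+n/s^2)$ for the sum [4, 6], and it is $s^2$ up to logarithms for the $\ell_1$ norm [7]; see also [8, 20]. For $s\ll\sqrt n$ the bias of a signal estimator cannot be made small without a polynomial increase in variance [10].

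Under adaptive sampling the bias can be made polynomially small at a logarithmic price. As a result, the loss for the sum has order $\min\{s\log(1+s),n\}$ for all $1\le s\le n$. At $s=\sqrt n$ it drops from order $n$ to order $\sqrt n\log n$. Section 2 gives the sharp constants and the ranges in which they hold.

The closest earlier works known to us are [2] and [14]. Andoni, Krauthgamer and Onak [2] estimate a sum from measurements with randomly chosen precisions. Lee and Valiant [14] adaptively estimate the fraction of positive coins in a population, assuming a known gap between positive and negative ones. We borrow random precisions from the former and early rejection from [12, 14]. We also use inverse probability weights [13], their estimation by truncated geometric variables [15], and randomized multilevel estimation [17]. Square-root boundaries and the associated special functions are classical tools for Brownian motion [9, 18].

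## 2. Adaptive scheme

As in [12], the observations are

$$y_{ij}=\sqrt{\phi_{ij}}\,\mu_i+\varepsilon_{ij},\quad j=1,\dots,k,\quad i=1,\dots,n, \tag{2}$$

with independent standard normal $\varepsilon_{ij}$. The number of steps $k$ is finite but unrestricted. The energies $\phi_{ij}\ge0$ may depend on the preceding steps and on auxiliary randomness. Unlike in [16], they need not be equal within a step. For every outcome they must satisfy

$$\sum_{i,j}\phi_{ij}\le n. \tag{3}$$

A *procedure* is such a design together with an estimator.

Let $S(\mu)=\{i:\mu_i\ne0\}$, and let $\Theta$ be one of the classes

$$\Theta_n(s)=\{\mu\in\mathbb R^n:|S(\mu)|\le s\},\qquad \Theta_n^+(s)=\Theta_n(s)\cap\mathbb R_+^n .$$

Fix a function $F$ with $F(0)=0$, Lipschitz constant $\Lambda$, and one-sided derivatives $c_\pm=F'(0\pm)$. For the class $\Theta_n^+(s)$ we put $c_-=0$ by convention. Write

$$T_F(\mu)=\sum_{i=1}^nF(\mu_i),\qquad c_F=c_+^2+c_-^2,\qquad \kappa=\varphi(1)=\frac1{\sqrt{2\pi e}},$$

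where $\varphi$ is the standard normal density.

Our procedure uses two operations on a single coordinate with value $u$, both constructed in Section 4. A *trial* almost never succeeds when $u=0$, and its probability of success is at least of order $u^2/\log N$ when $N^{-1/2}\le|u|\le1$. A *reading* is a nearly unbiased estimate of $F(u)$. The parameters are an integer $N$, a small $\alpha>0$, and $r=\lceil1/\alpha\rceil$.

> **Repeated Distillation**
>
> **Step 0:** Observe every coordinate with energy $\alpha$, obtaining estimates $\tilde\mu_i\sim\mathcal N(\mu_i,1/\alpha)$.
>
> **Step $i$** ($i=1,\dots,n$)**:** Apply the trial to coordinate $i$. If it fails, set $G_i=\xi_i=0$. Otherwise run $r$ series of fresh trials on this coordinate, each ending at its first success or after $N$ trials. Take one fresh reading with each trial in these series. Let $G_i$ be the number of readings and $\xi_i$ their sum divided by $r$.
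>
> **Result:** Estimate $F(\mu_i)$ by $\hat F_i=\xi_i$. If at some moment the next observation would violate (3), stop and use $\hat F_i=F(\tilde\mu_i)$ for all $i$.

Most weak components are never found. The few that are found receive large weights and stand in for the others.

Define the minimax loss, with the infimum taken over all procedures, by

$$R_F(\Theta)=\inf\sup_{\mu\in\Theta}\mathsf E\big(\hat T-T_F(\mu)\big)^2 .$$

**Theorem 2.1**
*Let $s\to\infty$ and $s\log^2n=o(n)$. Then for either class $\Theta$*

$$R_F(\Theta)=(\kappa c_F+o(1))\,s\log s. \tag{4}$$

*For $F(u)=u$ it is enough that $s\to\infty$ and $s\log s=o(n)$. Moreover, for this $F$ and all $1\le s\le n$, up to absolute constants,*

$$R_F(\Theta)\asymp\min\{s\log(1+s),\,n\}. \tag{5}$$

Thus the constant is $\sqrt{2/(\pi e)}$ for both the sum and the $\ell_1$ norm, and it is halved for non-negative signals.

The next two results concern the signal itself. Let $R(\Theta,\delta)$ be the infimum of $\sup_{\Theta}\mathsf E\|\hat\mu-\mu\|^2$ over all procedures satisfying $\sup_\Theta\|\mathsf E\hat\mu-\mu\|^2\le s\delta^2$.

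**Theorem 2.2**
*Let $s\ge1$, $s\log n=o(n)$ and $n^{-1/2}\log^3n\le\delta\to0$. Then*

$$R(\Theta,\delta)=(d\kappa+o(1))\,s\log(1/\delta^2),$$

*where $d=2$ for $\Theta_n(s)$ and $d=1$ for $\Theta_n^+(s)$. The same formula holds if arbitrary adaptive measurements $y_j=\langle v_j,\mu\rangle+\varepsilon_j$ with $\sum_j\|v_j\|^2\le n$ are allowed.*

**Theorem 2.3**
*There is a procedure depending only on $n$ such that, uniformly over all $\mu$ with $|S(\mu)|\le n/\log^3n$ and all $w\in\mathbb R^n$,*

$$\mathsf E\langle w,\hat\mu-\mu\rangle^2\le(2\kappa+o(1))\log n\sum_{i\in S(\mu)}w_i^2+\frac{\|w\|^2}{n}.$$

*No procedure has this property with a constant smaller than $2\kappa$.*

The sum on the right is the loss of least squares in model (1) when the support is known. So one estimate comes within a logarithm of this benchmark for every linear functional, without knowledge of the sparsity or any condition on signal strength.

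Part of the gain over model (1) comes from spending the energy unevenly and at random, which requires no feedback. Proposition 3.2 shows that for $s=n^{1-\beta}$ feedback is nevertheless necessary to reach the order $s\log s$. The lower bounds are proved in Section 3 and the upper bounds in Section 4.

## 3. Limits of estimation

By splitting the steps we may assume that each step observes one coordinate. Put $\tau_i=\sum_j\phi_{ij}$ and $X_i=\sum_j\sqrt{\phi_{ij}}\,y_{ij}$. The likelihood ratio of $\mu$ to the zero signal is $\prod_iL_{\mu_i}(\tau_i,X_i)$, where

$$L_u(t,x)=\exp\{ux-u^2t/2\}.$$

Given $M>1$ and $t>0$, write $z=x/\sqrt t$ and $w=u\sqrt t$. Decompose $L_u-1=a_u+b_u$ with

$$a_u=L_u\,\mathbb I\{|z|>M,\ |w|\ge1,\ wz>0\}.$$

Then $0\le a_u\le L_u$, and

$$A:=\int_{\mathbb R}\frac{a_u}{|u|^3}\,du=t\,g(|z|)\,\mathbb I\{|z|>M\},\qquad g(z)=\frac1{\varphi(z)}\int_1^\infty\frac{\varphi(w-z)}{w^3}\,dw .$$

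Note that $g(z)\sim1/(z^3\varphi(z))$ as $z\to\infty$. We also have

$$|b_u|\le|u|B,\qquad B:=\sqrt t\,e^{M^2/2+2|z|}.$$

Indeed, if $|w|<1$, then $|b_u|=|e^{wz-w^2/2}-1|\le|w|(1+|z|)e^{|z|}$. If $|w|\ge1$, then either $b_u=-1$, or $b_u=L_u-1$ with $L_u\le e^{M^2/2}$. At $(t,x)=(0,0)$ we set $a_u=b_u=A=B=0$.

**Proposition 3.1**
*Let $\varepsilon_1,\dots,\varepsilon_k$ be standard normal variables adapted to a filtration, each independent of the past, and let $v_1,\dots,v_k$ be bounded predictable real variables. Put $\tau=\sum v_j^2$ and $X=\sum v_j\varepsilon_j$. For every $\alpha>0$ there are $M$ and $K$, depending only on $\alpha$, such that*

$$\mathsf EA(\tau,X)\le\frac{1+\alpha}{2\kappa}\,\mathsf E\tau,\qquad \mathsf EB(\tau,X)^2\le K\,\mathsf E\tau .$$

*Proof*
Let $h=0$ on $[0,1]$, and for $z>1$ set

$$h(z)=2(z^2-1)\int_1^z\frac{\kappa-w\varphi(w)}{(w^2-1)^2\varphi(w)}\,dw. \tag{6}$$

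The function $w\varphi(w)$ attains its maximum $\kappa$ at $w=1$, so the integrand is non-negative and extends smoothly to that point. Hence $h\ge0$, $h(1)=h'(1)=0$, and $h(z)/(z^2-1)$ increases on $(1,\infty)$.

Differentiating the identity $\varphi(z)\big((z^2-1)h'-2zh\big)=2(\kappa-z\varphi(z))$ gives

$$h''-zh'+2h=2,\qquad z>1. \tag{7}$$

By l'Hôpital's rule,

$$h(z)\sim\frac{2\kappa}{z^3\varphi(z)},\qquad z\to\infty. \tag{8}$$

Set $U(t,x)=t\,h(|x|/\sqrt t)$ and $U(0,0)=0$. By (7), $U_t+\frac12U_{xx}=\mathbb I\{|x|>\sqrt t\}$ off the curve $|x|=\sqrt t$. Since $h'$ is locally Lipschitz, Itô's formula applies. Localization and Fatou's lemma give, for $t>0$ and standard normal $\varepsilon$,

$$\mathsf EU(t+v^2,x+v\varepsilon)\le U(t,x)+v^2. \tag{9}$$

The number $m=\mathsf Eh(|\varepsilon|)$ is finite by (8). Averaging (9) with $t=v=1$ over a standard normal $x$ yields $2m\le m+1$. Thus $m\le1$, and (9) holds at $(0,0)$ too. Summing over the steps, we obtain $\mathsf EU(\tau,X)\le\mathsf E\tau$.

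By (8), for $M$ large enough $A\le(1+\alpha)U/(2\kappa)$, while $B^2$ is bounded by a constant times $t+U$. Both claims follow. $\square$

*Proof of the lower bound in (4)*
We use only $s\to\infty$ and $s\log s=o(n)$. There is nothing to prove if $c_F=0$, so rescale $F$ to have $c_F=1$. Let $c(u)=c_+$ for $u>0$ and $c(u)=c_-$ for $u<0$. Fix $\alpha\in(0,1)$ and set

$$p=\frac{(1-\alpha)s}n,\qquad\theta_0=\frac{\log s}{\sqrt s},\qquad u_0=\frac{\log^2s}{\sqrt s},\qquad J=\log\frac1{u_0}\sim\frac{\log s}2 .$$

For $|\theta|\le\theta_0$ define

$$\nu_\theta(du)=\frac pJ\left(c(u)^2+\frac{\theta c(u)}u\right)\frac{du}{|u|},\qquad u_0\le|u|\le1 .$$

The mass of $\nu_0$ is $p$, and $d\nu_\theta/d\nu_0\to1$ uniformly. Given $\theta$, draw the $\mu_i$ independently from $\nu_\theta$, completed to a probability measure by an atom at zero. The function $\psi(\theta)=n\int F\,d\nu_\theta$ is affine. Since $F(u)/u$ is bounded and tends to $c_\pm$ as $u\to0\pm$, its slope is

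$$\psi'=\frac{np}J\int_{u_0\le|u|\le1}c(u)\frac{F(u)}u\,\frac{du}{|u|}=(1+o(1))\,np .$$

We next bound the Fisher information $I(\theta)$ of the observations. Their likelihood ratio is $\prod_if_i$, where

$$f_i=1+\int\big(L_u(\tau_i,X_i)-1\big)\,\nu_\theta(du).$$

The score is $\sum_i\dot f_i/f_i$, the dot denoting $\partial/\partial\theta$. Its $i$-th term is the posterior mean of the bounded score of the prior law of $\mu_i$. Computed step by step, it is a martingale starting at zero. Each step changes only one of these martingales, so they are orthogonal. Consequently,

$$I(\theta)=\sum_i\mathsf E(\dot f_i/f_i)^2=\sum_i\mathsf E^{(i)}\big(\dot f_i^2/f_i\big),$$

where $\mathsf E^{(i)}$ is the expectation given $\theta$ and $\mu_i=0$.

With all integrals taken over $u_0\le|u|\le1$, for large $n$ we have

$$\dot f_i=\frac pJ\int\frac{(a_u+b_u)c(u)}{u|u|}\,du,\qquad f_i\ge\max\left\{\frac12,\ (1-\alpha)\frac pJ\int\frac{a_uc(u)^2}{|u|}\,du\right\}.$$

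Apply the Cauchy–Schwarz inequality to the term with $a_u$, and the bound $|b_u|\le|u|B$ to the other. Writing $A_i$, $B_i$ for the values at $(\tau_i,X_i)$, we get

$$\frac{|\dot f_i|}{\sqrt{f_i}}\le\sqrt{\frac{pA_i}{(1-\alpha)J}}+2pB_i .$$

Therefore,

$$\sqrt{I(\theta)}\le\Big(\frac p{(1-\alpha)J}\sum_i\mathsf E^{(i)}A_i\Big)^{1/2}+2p\Big(\sum_i\mathsf E^{(i)}B_i^2\Big)^{1/2}. \tag{10}$$

Since $\mathsf P(\mu_i=0)\to1$, condition (3) gives $\sum_i\mathsf E^{(i)}\tau_i\le(1+o(1))n$. As $pJ\to0$, Proposition 3.1 yields, uniformly in $\theta$,

$$I(\theta)\le(1+o(1))\,\frac{1+\alpha}{1-\alpha}\cdot\frac{np}{2\kappa J}.$$

Give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$. The van Trees inequality [11] states that every estimator satisfies

$$\mathsf E\big(\hat T-\psi(\theta)\big)^2\ge\frac{(\psi')^2}{\sup_\theta I(\theta)+\pi^2/\theta_0^2}. \tag{11}$$

Since $\theta_0^{-2}=o(s/J)$, the right-hand side is at least $(1-o(1))\frac{(1-\alpha)^2}{1+\alpha}\kappa s\log s$.

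Finally, let $\hat T$ have maximal loss $R$ on $\Theta$, and clip it to $[-\Lambda s,\Lambda s]$. Under our prior this does not increase the error when $|S(\mu)|\le s$. Given $\theta$, the binomial variable $|S(\mu)|$ has mean at most $(1-\alpha/2)s$. So when $|S(\mu)|>s$ the error is at most

$$2\Lambda|S(\mu)|\le\frac{4\Lambda}{\alpha}\big(|S(\mu)|-\mathsf E(|S(\mu)|\mid\theta)\big).$$

Hence $\mathsf E(\hat T-T_F(\mu))^2\le R+O(s)$. By independence, also $\mathsf E(T_F(\mu)-\psi(\theta))^2=O(s)$. Combining these bounds with (11) and letting $\alpha\to0$ proves the claim. $\square$

**Proposition 3.2**
*Let $s=\lfloor n^{1-\beta}\rfloor$ with fixed $\beta\in(0,1)$, and let $c_F>0$. Suppose that the energies may be random but do not depend on the observations. Then for large $n$ the maximal loss on $\Theta$ of any estimator of $T_F$ is at least $c\,s\log^2n$, where $c=c(\beta,F)>0$.*

*Proof*
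Given $\mu_i=0$ and $\tau_i>0$, the variable $X_i/\sqrt{\tau_i}$ is now standard normal and independent of $\tau_i$. Thus $\mathsf E^{(i)}A_i\le CM^{-2}\mathsf E\tau_i$ and $\mathsf E^{(i)}B_i^2\le Ce^{M^2}\mathsf E\tau_i$ with an absolute constant $C$. For $M^2=\frac\beta2\log n$, inequality (10) gives $I(\theta)=O(s/\log^2n)$. We conclude from (11) as above. $\square$

*Proof of the lower bound in Theorem 2.2*
We allow general linear measurements. Consider a procedure that satisfies the bias constraint and has maximal loss $R$. We may assume that $R\le s\log n$, so that $R=o(n)$.

Let $J=\log(1/\delta)$. Let $\Pi(du)=du/(dJ|u|)$ be the log-uniform law on $\{\delta\le|u|\le1\}$ if $d=2$, and on $[\delta,1]$ if $d=1$. Draw $\mu'$ with a uniformly random support of size $s-1$ and independent values from $\Pi$. Draw $i$ uniformly from the remaining $m=n-s+1$ positions.

Let $\mathsf P_u$ be the joint law of $\mu'$, $i$ and the data when the signal is $\mu'+ue_i$. Then $d\mathsf P_u/d\mathsf P_0=L_u(\tau,X)$ with

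$$\tau=\sum_jv_{ji}^2,\qquad X=\sum_jv_{ji}\big(y_j-\langle v_j,\mu'\rangle\big),$$

and Proposition 3.1 applies under $\mathsf P_0$. Put $\xi=\hat\mu_i$. Averaging over $i$ gives

$$\mathsf E_0\tau\le n/m,\qquad\mathsf E_0\xi^2\le R/m=o(1),\qquad|\mathsf E_0\xi|\le\delta .$$

If $u$ is drawn from $\Pi$, then given the signal the index $i$ is uniform on its support. Hence

$$\int\mathsf E_u(\xi-u)^2\,\Pi(du)\le R/s,\qquad\int(\mathsf E_u\xi-u)^2\,\Pi(du)\le\delta^2 .$$

Using $\int u^{-2}\,\Pi(du)\le1/(2J\delta^2)$ and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}1-o(1)&\le\int\frac{\mathsf E_u\xi-\mathsf E_0\xi}u\,\Pi(du)=\mathsf E_0\Big(\xi\int\frac{a_u+b_u}u\,\Pi(du)\Big)\\&\le\Big(\int\mathsf E_u\xi^2\,\Pi(du)\Big)^{1/2}\Big(\frac{\mathsf E_0A}{dJ}\Big)^{1/2}+\big(\mathsf E_0\xi^2\;\mathsf E_0B^2\big)^{1/2}\\&\le\big(\sqrt{R/s}+1\big)\Big(\frac{(1+\alpha)n}{2\kappa dJm}\Big)^{1/2}+o(1).\end{aligned}$$

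Since $\alpha$ is arbitrary, $R\ge(2\kappa d-o(1))sJ$. $\square$

## 4. Loss under repeated distillation

Formally, a trial is a sequential rule which observes one coordinate a bounded number of times and then declares success or failure. Its *null cost* is its mean energy when the coordinate is zero.

To run a trial *at scale* $\sigma\ne0$, multiply all its energies by $\sigma^{-2}$ and, if $\sigma<0$, reverse the signs of the observations. This turns the success probability $q(u)$ into $q(u/\sigma)$ and multiplies the null cost by $\sigma^{-2}$.

We start with a trial called *confirmation*. Observe the coordinate with energies $2^l$, $l=1,\dots,l_n$, where $l_n$ is the least integer with $2^{l_n}\ge16\log n$. Declare failure as soon as the $l$-th observation is below $2^{l/2}$, and success if this never happens. Confirmation has the following properties.

- Its energy is at most $64\log n$.
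- Its null cost is at most $2+\sum_{l\ge2}2^l\exp\{-2^{l-2}\}<5$.
- At $u=0$ it succeeds with probability at most $n^{-8}$.
- At $u>0$ it fails with probability at most $4/u^2$. For $u\ge2$ this follows from Chebyshev's inequality, which gives the bound $\sum_l2^{-l}(u-1)^{-2}$.

The next trial attains the constant of Proposition 3.1. It abandons a coordinate when the standardized sum of its observations falls below $1$.

**Proposition 4.1**
*For every $\alpha>0$ there are positive constants $Q$, $K$ and $u_1<u_2$ with the following property. For each $n\ge2$ there is a trial with energy at most $K\log n$, null cost at most $2\kappa(1+\alpha)Q$, and success probability $q_*$ satisfying*

$$q_*(0)\le n^{-8},\qquad\int_{u_1}^{u_2}\frac{q_*(u)}{u^3}\,du\ge Q .$$

*Proof*
Let $W$ be a standard Brownian motion and $Z_t=W_t/\sqrt t$. For $M>1$ put

$$\tau=\inf\{t\ge1:Z_t\notin[1,M]\},\qquad H=\{1\le Z_1\le M\},\qquad D=H\cap\{Z_\tau=M\},$$

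and let $\gamma=(\kappa-M\varphi(M))/(M^2-1)$. Since $W_t^2-t$ is a martingale, for $t\ge1$

$$\mathsf E\big[W_{\tau\wedge t}^2-\tau\wedge t;H\big]=\int_1^M(z^2-1)\varphi(z)\,dz=(M^2-1)\gamma. \tag{12}$$

By Itô's formula, (7), and the monotonicity of $h(z)/(z^2-1)$,

$$\mathsf E(\tau\wedge t)-1\le\mathsf E\big[(\tau\wedge t)h(Z_{\tau\wedge t});H\big]\le\gamma h(M).$$

Thus $\mathsf E\tau\le1+\gamma h(M)$. Dominated convergence in (12) now gives $\mathsf E[\tau;D]=\gamma$.

To discretize, take a finite grid in $[1,t_0]$ containing both endpoints. Let $\tau'$ be the first grid point with $Z_{\tau'}\notin[1,M]$, or $t_0$ if there is none. Let $D'=H\cap\{Z_{\tau'}>M\}$. The paths are continuous and $\mathsf P(\tau=t_0)=0$. Hence, as the mesh tends to zero, almost surely $\tau'\to\tau\wedge t_0$ and $\mathbb I\{D'\}\to\mathbb I\{D,\ \tau<t_0\}$. Taking $t_0$ large and then the mesh small, we can therefore bring $\mathsf E\tau'$ and $\mathsf E[\tau';D']$ arbitrarily close to $\mathsf E\tau$ and $\gamma$.

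The partial sums $\sum_j\sqrt{\phi_{ij}}\,y_{ij}$ are distributed as a Brownian motion with drift $u=\mu_i$, sampled at the cumulative energies. Our trial follows this process on the grid up to $\tau'$. Outside $D'$ it fails, and on $D'$ it runs confirmation at scale $(\tau')^{-1/2}$. The bounds on its energy and on $q_*(0)$ are immediate. Its null cost is at most $\mathsf E\tau'+5\mathsf E[\tau';D']$.

By a change of measure, for $u>0$,

$$q_*(u)\ge\underline q(u):=\mathsf E\Big[L_u(\tau',W_{\tau'})\Big(1-\frac4{u^2\tau'}\Big)_+;D'\Big].$$

The function $\underline q$ does not depend on $n$. Since $Z_{\tau'}>M$ on $D'$,

$$\int_0^\infty\frac{\underline q(u)}{u^3}\,du\ge g_1(M)\,\mathsf E[\tau';D'],\qquad g_1(M)=\int_2^\infty\frac{\varphi(w-M)}{\varphi(M)}\Big(1-\frac4{w^2}\Big)\frac{dw}{w^3}.$$

As $M\to\infty$ we have $g_1(M)\sim1/(M^3\varphi(M))$ and $\gamma\sim\kappa/M^2$. By (8),

$$\frac{1+\gamma h(M)+5\gamma}{\gamma\,g_1(M)}\to2\kappa .$$

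It remains to choose $M$, then $t_0$, then the grid, and finally a sufficiently wide interval $[u_1,u_2]$, and to put $Q=\int_{u_1}^{u_2}\underline q(u)u^{-3}du$. $\square$

From now on fix $\alpha\in(0,1/10)$ and put $\omega_\pm=(c_\pm^2+\alpha)/(c_F+2\alpha)$, so that $\omega_++\omega_-=1$. Choose $\eta\in(0,1]$ such that

$$F(u)^2\le(c_\pm^2+\alpha)u^2\quad\text{for }0\le\pm u\le\eta. \tag{13}$$

For $\Theta_n^+(s)$ this is required only for $u\ge0$. Assume that $N\to\infty$, $N\le n$ and $s\log n=o(n)$. The bounds below hold for $n$ large enough. The letter $K$ denotes varying constants that depend only on $\alpha$ and $F$.

**Proposition 4.2**
*There is a trial with energy at most $KN\log n$, mean energy at most $K\log n$ for every $u$, and null cost at most $1-3\alpha$. Its success probability satisfies $q(0)\le5n^{-8}$ and*

$$u^2\,\frac{1-q(u)}{q(u)}\le\begin{cases}\dfrac{\kappa\log N}{(1-5\alpha)\omega_\pm},&N^{-1/2}\le\pm u\le\eta,\\[2mm]K,&|u|\ge\eta.\end{cases} \tag{14}$$

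*Proof*
The trial consists of three parts and succeeds if any run within them succeeds.

First, draw $\sigma$ from the density

$$\frac{(1-5\alpha)\,\omega_\pm}{\kappa Q\log N}\,|\sigma|,\qquad\frac{N^{-1/2}}{u_2}\le\pm\sigma\le\frac1{u_1},$$

and run the trial of Proposition 4.1 at scale $\sigma$. The total mass of this density tends to zero, and with the remaining probability we do nothing. The null cost of this part is at most

$$\frac{2(1-5\alpha)(1+\alpha)}{\log N}\Big(\frac{\log N}2+\log\frac{u_2}{u_1}\Big)\le1-4\alpha .$$

The same integral bounds its mean energy by $K\log n$ for every $u$, and its energy never exceeds $KN\log n$. For $N^{-1/2}\le\pm u\le1$, the substitution $w=u/\sigma$ gives

$$q(u)\ge\frac{(1-5\alpha)\omega_\pm u^2}{\kappa Q\log N}\int_{u_1}^{u_2}\frac{q_*(w)}{w^3}\,dw .$$

This proves the first case of (14).

Second, with probability $p_0=\alpha\eta^2/320$ run confirmation at both scales $\pm\eta/4$. Third, always run confirmation at both scales $\pm\sqrt{20/\alpha}$. Each of these two parts has null cost at most $\alpha/2$ and energy at most $K\log n$. For $|u|\ge\eta$ they ensure $q(u)\ge3p_0/4$ and $1-q(u)\le80/(\alpha u^2)$ respectively. This proves the second case of (14). At most five runs are made, so $q(0)\le5n^{-8}$. $\square$

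Repeated Distillation uses this trial. The reading is defined as follows. Let $m=\lceil\log_2N\rceil$, and let $Y_l\sim\mathcal N(u,2^{-l})$ denote an estimate obtained with energy $2^l$. Select $l\in\{1,\dots,m\}$ with probability $2^{-l}$ and put

$$\zeta=F(Y_0)+2^l\big(F(Y_l)-F(Y'_{l-1})\big),$$

using three independent observations. With the remaining probability put $\zeta=F(Y_0)$.

The mean telescopes to $\bar F(u)=\mathsf EF(Y_m)$. Since $\mathsf E(Y_l-Y'_{l-1})^2=3\cdot2^{-l}$, we have

$$|\bar F(u)-F(u)|\le\Lambda N^{-1/2},\qquad\operatorname{Var}\zeta\le(1+3m)\Lambda^2\le5\Lambda^2\log N. \tag{15}$$

A reading uses energy at most $4N$, and on average at most $1+3m/2$.

*Proof of the upper bounds*
Define $\xi_i$ and $G_i$ as if the algorithm were never interrupted, so that they are independent for different $i$. Let $\mathcal A$ be the event that Steps $1,\dots,n$ then use more than $(1-\alpha)n$ units of energy. This event is independent of $\tilde\mu$. For $\mu\in\Theta$, $S=S(\mu)$ and $w\in\mathbb R^n$,

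$$\Big(\mathsf E\Big(\sum_iw_i\big(\hat F_i-F(\mu_i)\big)\Big)^2\Big)^{1/2}\le\sqrt{R_1}+\sqrt{R_2}+\sqrt{R_3}, \tag{16}$$

where

$$R_1=\mathsf E\Big(\sum_{i\notin S}w_i\xi_i\Big)^2,\qquad R_2=\mathsf E\Big(\sum_{i\in S}w_i\big(\xi_i-F(\mu_i)\big)\Big)^2,$$

$$R_3=\mathsf P(\mathcal A)\,\mathsf E\Big(\sum_iw_i\big(F(\tilde\mu_i)-F(\mu_i)\big)\Big)^2 .$$

*Estimation of $R_1$.*

For $i\notin S$, the bound $G_i\le rN$ and (15) give

$$\mathsf E\xi_i^2\le q(0)N^2\,\mathsf E\zeta^2\le n^{-5}. \tag{17}$$

Hence $R_1\le n^{-4}\|w\|^2$.

*Estimation of $R_2$.*

Fix $i\in S$ and write $u=\mu_i$, $q=q(u)$, $V=G_i/r$. The length $\Gamma$ of one series is a geometric variable truncated at $N$. Truncation does not increase the variance, so

$$\mathsf E\Gamma=\frac{1-(1-q)^N}q,\qquad\operatorname{Var}\Gamma\le\frac{1-q}{q^2}.$$

Thus $\mathsf EV=1-(1-q)^N\le1$. Using also $0\le V\le N$, we get

$$\operatorname{Var}V=q(1-q)(\mathsf E\Gamma)^2+\frac qr\operatorname{Var}\Gamma\le\min\Big\{(1+\alpha)\frac{1-q}q,\ N\Big\}. \tag{18}$$

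The readings are independent of the trials. Therefore,

$$\mathsf E\xi_i=\bar F(u)\,\mathsf EV,\qquad\operatorname{Var}\xi_i=\bar F(u)^2\operatorname{Var}V+\frac{\mathsf EV}r\operatorname{Var}\zeta .$$

For $|u|\ge N^{-1/2}$, Bernoulli's inequality and (14) give

$$|u|(1-q)^N\le\frac{|u|}{1+Nq/(1-q)}\le\frac{|u|}{1+Nu^2/(K\log N)}\le\sqrt{\frac{K\log N}N}.$$

For smaller $|u|$ the left-hand side is at most $N^{-1/2}$. Together with (15) this yields

$$|\mathsf E\xi_i-F(u)|^2\le K\,\frac{\log N}N. \tag{19}$$

By (15) and (18),

$$\sqrt{\operatorname{Var}\xi_i}\le|F(u)|\sqrt{\operatorname{Var}V}+\Lambda+\Lambda\sqrt{5\alpha\log N}.$$

The quantity $F(u)^2\operatorname{Var}V$ is at most $\Lambda^2$ for $|u|\le N^{-1/2}$, and at most $K$ for $|u|\ge\eta$. In the remaining range, (13), (14) and (18) bound it by $\frac{1+\alpha}{1-5\alpha}\kappa(c_F+2\alpha)\log N$. Consequently,

$$R_2\le(\kappa c_F+\alpha')\log N\sum_{i\in S}w_i^2+K\,\frac{\log N}N\Big(\sum_{i\in S}|w_i|\Big)^2, \tag{20}$$

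where $\alpha'$ depends only on $\alpha$ and $F$, and $\alpha'\to0$ as $\alpha\to0$.

*Estimation of $R_3$.*

Call a *unit* either an initial trial, or a later trial together with its reading. Each unit uses energy at most $b=KN\log n$. Let $\mathcal C$ be the total energy of all units, and let $\mathcal M$ be the sum of their conditional mean energies given the past. By Proposition 4.2,

$$\mathcal M\le(1-3\alpha)n+K\log n\,\Big(s+\sum_iG_i\Big). \tag{21}$$

Since $e^y\le1+(1+\alpha)y$ on $[0,\alpha]$, successive conditioning gives $\mathsf E\exp\{\frac\alpha b(\mathcal C-(1+\alpha)\mathcal M)\}\le1$. Hence

$$\mathsf P\big(\mathcal C>(1+\alpha)\mathcal M+\alpha n/2\big)\le\exp\{-\alpha^2n/(2b)\}.$$

The $G_i$ are independent, lie in $[0,rN]$, and satisfy $\sum_i\mathsf EG_i\le rs+nrNq(0)\le rs+1$. Using $e^y\le1+2y$ on $[0,1]$, we obtain

$$\mathsf P\Big(\sum_iG_i>2(rs+1)+x\Big)\le\exp\{-x/(rN)\}.$$

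Take $x=\alpha n/(8K\log n)$ with $K$ from (21). Outside these two events,

$$\mathcal C\le(1+\alpha)\big(1-3\alpha+\alpha/8+o(1)\big)n+\alpha n/2\le(1-\alpha)n .$$

It follows that

$$\mathsf P(\mathcal A)\le2\exp\Big\{-\frac n{KN\log n}\Big\}. \tag{22}$$

In general $R_3\le\mathsf P(\mathcal A)\Lambda^2n\|w\|^2/\alpha$. For $F(u)=u$ we have $R_3=\mathsf P(\mathcal A)\|w\|^2/\alpha$.

*Completion of Theorem 2.1.*

Take $w=(1,\dots,1)$ and $N=Cs$, where the integer $C$ is so large that $K/C\le\alpha$ in (20). Then $R_1=o(1)$ and

$$R_2\le(\kappa c_F+\alpha'+\alpha+o(1))\,s\log s .$$

If $s\log^2n=o(n)$, then $R_3=o(1)$ by (22).

If $F(u)=u$ and only $s\log s=o(n)$ is assumed, we still have $y=n/(s\log n)\to\infty$, and $R_3\le Kne^{-y/K}$. This is $o(1)$ for $s\le\sqrt n$. For $s>\sqrt n$ it is $o(s\log s)$, because then $n\le2ys\log s$. Letting $\alpha\to0$ in (16) proves (4).

For (5), denote the loss for $F(u)=u$ by $R(s)$. By (4) there are absolute constants $s_0$ and $c_0>0$ such that $R(s)\asymp s\log s$ whenever $s\ge s_0$ and $s\log s\le c_0n$. The function $R(s)$ is non-decreasing, and the estimator $\sum_iy_i$ in model (1) gives $R(s)\le n$.

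Moreover, under $\mu=0$ any design has a coordinate with $\mathsf E\tau_i\le1$. The Kullback–Leibler divergence between the laws of the data for the signals $0$ and $e_i$ is then at most $1/2$. By the two-point bound, $R(1)$ exceeds a positive absolute constant. These facts together give (5).

*Completion of Theorem 2.2.*

Take $F(u)=u$, so that $c_F=d$, and set $\hat\mu_i=\hat F_i$ with $N=\lceil\delta^{-2}\log^2(1/\delta)\rceil$. Then $\log N\sim\log(1/\delta^2)$ and $N\le n/\log^4n$. By (22), $\mathsf P(\mathcal A)$ decreases faster than any power of $n$. Applying (16) to each $w=e_i$ and summing the squares, we get

$$\mathsf E\|\hat\mu-\mu\|^2\le(d\kappa+\alpha'+o(1))\,s\log(1/\delta^2).$$

Next, $|\mathsf E\hat\mu_i-\mathsf E\xi_i|^2\le\mathsf P(\mathcal A)\,\mathsf E(\tilde\mu_i-\xi_i)^2\le n^{-4}$. By (17) and (19),

$$\|\mathsf E\hat\mu-\mu\|^2\le Ks\,\frac{\log N}N+4n^{-3}=o(s\delta^2).$$

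So the bias constraint holds for large $n$, and it remains to let $\alpha\to0$.

*Completion of Theorem 2.3.*

Use the same estimator on $\Theta_n(s)$ with $s=\lfloor n/\log^3n\rfloor$ and $N=\lceil n/\log^{5/2}n\rceil$. Then $R_1$ and $R_3$ are at most $n^{-4}\|w\|^2$. Since $s/N\to0$, inequality (20) gives

$$R_2\le(2\kappa+\alpha'+o(1))\log n\sum_{i\in S}w_i^2 .$$

By (16) the loss is at most $(1+\alpha)R_2+\|w\|^2/n$. Letting $\alpha$ tend to zero slowly enough with $n$ gives the required procedure. A smaller constant would contradict (4) for this $s$ and $w=(1,\dots,1)$, because $\log s\sim\log n$. $\square$

## 5. Concluding remarks

A weak component usually cannot be located, but it can be found with probability proportional to its squared size. This suffices to make the bias negligible. In the ranges covered by Theorems 2.1–2.3, the price per non-zero component and per admissible sign is $1/\sqrt{2\pi e}$ times the logarithm of the range of squared amplitudes to be covered.

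The constants are asymptotic, and the procedure uses many steps and a known noise level. We have not determined the constant for the sum when $s\log s$ is comparable with $n$. For randomized designs without feedback we prove only a lower bound, and the method of [2] suggests that they lose no more than logarithmic factors. It also remains to find how far the factor $\log n$ in Theorem 2.3 can be reduced on very sparse signals when $s$ is unknown.

## REFERENCES

1. J. Acharya, C. L. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation, (2022), arXiv:2203.06870.
2. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *IEEE Symposium on Foundations of Computer Science*, (2011), 363-372.
3. E. Arias-Castro, E. J. Candès, M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59, (2013), 472-481.
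4. T. T. Cai, M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics*, 32, (2004), 552-576.
5. R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20, (2014), 2217-2246.
6. O. Collier, L. Comminges, A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics*, 45, (2017), 923-958.
7. O. Collier, L. Comminges, A. B. Tsybakov. On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, 26, (2020), 1989-2020.
8. O. Collier, L. Comminges, A. B. Tsybakov, N. Verzelen. Optimal adaptive estimation of linear functionals under sparsity. *The Annals of Statistics*, 46, (2018), 3130-3150.
9. B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal*, 43, (1976), 697-704.
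10. A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *The Annals of Statistics*, 51, (2023), 1510-1533.
11. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, (1995), 59-79.
12. J. Haupt, R. Castro, R. Nowak. Distilled Sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57, (2011), 6222-6235.
13. D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, (1952), 663-685.
14. J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins, (2019), arXiv:1904.09228.
15. G. Neu, G. Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17, (2016).
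16. A. Ordin. Sparse signals estimation for adaptive sampling.
17. C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, (2015), 1026-1043.
18. L. A. Shepp. A first passage problem for the Wiener process. *The Annals of Mathematical Statistics*, 38, (1967), 1912-1914.
19. D. Wei, A. O. Hero, III. Performance guarantees for adaptive estimation of sparse signals, (2013), arXiv:1311.6360.
20. J. Xie, D. Huang. Minimax and adaptive estimation of general linear functionals under sparsity, (2025), arXiv:2509.25595.
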